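# Notes on replacing $p$-norm constraints by convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic constraint can always be rewritten as a second order cone constraint. We study the opposite direction for the constraint $\|x\|_p\le 1$, where $x\in\mathbf R^l$ and $l\ge2$.

If auxiliary variables are not counted, then for every $2<p\le\infty$ exactly $l$ convex quadratic constraints are needed to model this constraint to arbitrary accuracy. For $1<p<2$ no number independent of the accuracy is enough. An exact model exists if and only if $p\in\{1,2,4,8,\dots\}$ or $p=\infty$. For $2<p<\infty$ the construction also gives an $(l+1)$-self-concordant barrier for the $p$-order cone, which is evaluated by one smooth concave maximization in $l$ variables.

## 1 Introduction

Consider the convex quadratically constrained problem

$$
(QCP)\qquad \text{minimize } c^Tz\quad\text{subject to}\quad f_i(z):=\|Q_iz\|^2-a_i^Tz+b_i\le0,\quad i=1,\dots,m,
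$$

where $z\in\mathbf R^N$ and $\|\cdot\|$ is the Euclidean norm. Its logarithmic barrier has parameter $m$, however large $N$ and the matrices $Q_i$ are. It also has no duality gap when it and its dual are feasible.

Andersen, Roos and Terlaky [1] showed that the second property survives the passage from $(QCP)$ to second order cone form. In a separate part of their paper they gave a barrier with parameter $4l+1$ for a lifted form of the $p$-order cone

$$K_p:=\{(r,x)\in\mathbf R\times\mathbf R^l:\ \|x\|_p\le r\}.$$

We ask a question that joins the two parts. Can a $p$-norm constraint be brought into the form $(QCP)$, and how small can $m$ be?

The answer is known in part for other kinds of constraints. Rational $p$ can be modelled exactly by second order cones, whose number depends on $p$ [2]. The Euclidean ball can be modelled to accuracy $\epsilon$ by $O(l\ln(1/\epsilon))$ linear constraints [3]. For $p>2$, the embedding theorem of Johnson and Schechtman [10] gives, by polarity, a model with $C(p,\epsilon)\,l$ linear constraints. Juditsky and Nemirovski [11] describe the ball for $p\ge2$ by $l$ quadratic constraints and one further convex constraint, which in general is not quadratic. We know of no earlier model for general $p>2$ in which the number of quadratic constraints is independent of $p$ and of the accuracy.

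Section 2 determines this number and the exponents that admit an exact model. Section 3 derives the barrier.

## 2 From $p$-norm constraints to quadratically constrained optimization

A *model with $m$ constraints* is a set

$$P=\pi(S),\qquad S=\{z\in\mathbf R^N:\ f_i(z)\le0,\ i=1,\dots,m\},$$

where $\pi$ is affine, the $f_i$ are as in $(QCP)$, and $N$ is arbitrary. A linear inequality counts as a constraint. Linear equations are free, since they can be eliminated.

Let $K$ be a convex body, that is, a compact convex set with nonempty interior. A model $P$ is an *$\epsilon$-model* of $K$ if $K\subseteq P$ and every point of $P$ is within distance $\epsilon$ of $K$. Let $m(K)$ be the least $m$ such that, for every $\epsilon>0$, $K$ has an $\epsilon$-model with at most $m$ constraints. Put $m(K)=\infty$ if there is no such $m$. Finally, let $B_p:=\{x\in\mathbf R^l:\|x\|_p\le1\}$.

**Theorem 2.1** *Let $l\ge2$.*

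1. *If $2<p\le\infty$, then $m(B_p)=l$.*
2. *If $1<p<2$, then $m(B_p)=\infty$.*
3. *For $1\le p\le\infty$, the ball $B_p$ is itself a model if and only if $p=\infty$ or $p=2^k$ for an integer $k\ge0$.*

Of course $m(B_2)=1$. Part 1 is proved in Sections 2.2 and 2.3, part 2 in Section 2.4, and part 3 in Section 2.5.

### 2.1 A normal form

**Lemma 2.1** *The closure of a bounded model with nonempty interior is a model, with no more constraints, in which $S$ is compact and $\min_S f_i=-1$ for all $i$. If this model has $m$ constraints, then*

$$\|Q_i(z-z')\|\le2\quad(z,z'\in S),\qquad f_i(z^c)\le-1/m\quad\text{for some }z^c\in S\text{ and all }i.\tag{1}$$

**Proof:** Suppose $f_i(z_k)\to-\infty$ with $z_k\in S$, and let $z$ satisfy the other constraints. There are $t_k\downarrow0$ with $(1-t_k)z+t_kz_k\in S$. Since $\pi(z_k)$ is bounded, $\pi(z)$ lies in the closure of $P$. Hence $f_i$ can be deleted.

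If $f_i$ vanishes on $S$, it vanishes on the affine hull of $S$. We then restrict $z$ to that hull and delete $f_i$.

Repeat these steps until neither applies. Along a recession direction of $S$, the map $\pi$ and all $f_i$ are now bounded, hence constant. Factoring out these directions makes $S$ compact, and scaling gives $\min_Sf_i=-1$.

The first inequality in (1) follows from

$$-1\le f_i\Big(\frac{z+z'}2\Big)=\frac{f_i(z)+f_i(z')}2-\frac14\|Q_i(z-z')\|^2 .$$

For $z^c$, take the average of minimizers of the $m$ functions $f_i$ over $S$. □

### 2.2 A model with $l$ constraints

For $p=\infty$ the constraints $x_i^2\le1$ suffice. Let $2<p<\infty$, put $\theta:=1-2/p$, and let $\Delta:=\{\mu\in\mathbf R^l_+:\sum_i\mu_i=1\}$. Hölder's inequality gives

$$\|x\|_p^2=\max_{\mu\in\Delta}\ \sum_i\mu_i^\theta x_i^2.\tag{2}$$

We will make $\mu$ the vector of Lagrange multipliers of $l$ quadratic constraints.

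The power $\mu_i^\theta$ is produced by a Stieltjes integral, as in the interpolation theory of quadratic norms [8]. Gauss quadrature of such integrals was used for conic modelling by Fawzi, Saunderson and Parrilo [9], with one conic constraint for each node. Here all nodes share the same $l$ constraints.

**Lemma 2.2** *Let $0<\delta<1$, let $n\ge1$ be an integer, and put $\rho:=(1+9^{-n})/(1-9^{-n})$. There is a function*

$$\psi(\lambda)=\sum_k\frac{w_k}{\lambda+s_k},\qquad w_k,s_k>0,$$

*with at most $n(\lceil\log_2(1/\delta)\rceil+2)$ terms, such that $\rho^{-1}\le\lambda^\theta\psi(\lambda)\le\rho$ for $\delta\le\lambda\le1$.*

**Proof:** We may assume $\delta=2^{-J}$ with $J$ an integer. Split

$$\lambda^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{s^{-\theta}\,ds}{\lambda+s}$$

at the points $2^{-J},\dots,2^{-1},1$. On $[1,\infty)$ substitute $\sigma=1/s$, which gives $\int_0^1\sigma^{\theta-1}(1+\lambda\sigma)^{-1}d\sigma$.

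Each of the $J+2$ pieces is now the integral over a bounded interval, with a positive weight independent of $\lambda$, of the reciprocal $\varphi$ of a positive affine function. For $\delta\le\lambda\le1$, the pole of $\varphi$ is at least three half-lengths from the midpoint of the interval. The Taylor polynomial $T$ of degree $2n-1$ at the midpoint therefore satisfies $|\varphi-T|\le9^{-n}\varphi$ on the interval.

The $n$-point Gauss rule for the weight has interior nodes and positive coefficients, and it is exact for $T$. The sum of these rules is a function $\psi$ of the required form, and $|\psi-\lambda^{-\theta}|\le9^{-n}(\psi+\lambda^{-\theta})$. □

Introduce variables $u_{ik}$, $i=1,\dots,l$, and define

$$E_i(u):=\sum_k\frac{u_{ik}^2}{w_k}+\sum_{j=1}^l\sum_k\frac{s_ku_{jk}^2}{w_k},\qquad \pi(u)_i:=\sum_ku_{ik},$$

$$P_\psi:=\{\pi(u):\ E_i(u)\le1,\ i=1,\dots,l\}.$$

Thus $P_\psi$ is a linear image of the intersection of $l$ concentric ellipsoids with common axes.

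**Proposition 2.1** *Let $2<p<\infty$ and $0<\epsilon\le1/2$. There is a $\psi$ such that a multiple $P$ of $P_\psi$ satisfies $B_p\subseteq P\subseteq(1+\epsilon)B_p$. The number of variables is $O(l\ln(l/\epsilon)\ln(1/\epsilon))$, with an absolute constant.*

**Proof:** Let $\lambda\ge0$ and $\Lambda:=\sum_i\lambda_i>0$. Then

$$\sum_i\lambda_iE_i(u)=\sum_{i,k}(\lambda_i+\Lambda s_k)\frac{u_{ik}^2}{w_k},$$

and the Cauchy–Schwarz inequality gives

$$\min_{\pi(u)=x}\ \sum_i\lambda_iE_i(u)=\Lambda\sum_i\frac{x_i^2}{\psi(\lambda_i/\Lambda)}.\tag{3}$$

By the minimax theorem, the norm with unit ball $P_\psi$ satisfies

$$\|x\|_\psi^2=\min_{\pi(u)=x}\max_iE_i(u)=\max_{\mu\in\Delta}\sum_i\frac{x_i^2}{\psi(\mu_i)}.$$

Assume $l\delta<1$. Since $\psi$ is decreasing, $1/\psi(\mu_i)\le\rho\max(\mu_i,\delta)^\theta$, and $\sum_i\max(\mu_i,\delta)\le1+l\delta$. For a lower bound, take $\mu_i=(1-l\delta)\mu_i^*+\delta$, where $\mu^*$ attains (2). Using (2) in both cases we obtain

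$$\rho^{-1}(1-l\delta)\|x\|_p^2\le\|x\|_\psi^2\le\rho(1+l\delta)\|x\|_p^2.\tag{4}$$

Choose $\delta=\epsilon/(4l)$ and the least $n$ with $9^{-n}\le\epsilon/8$. The ratio of the two constants in (4) is then at most $(1+\epsilon)^2$. □

### 2.3 Fewer than $l$ constraints are not enough

Since $N$ is unrestricted, counting parameters gives no lower bound. We use the Borsuk–Ulam theorem to find two objectives with the same multipliers.

**Lemma 2.3** *Let $K\subset\mathbf R^l$ be a convex body with $m(K)\le l-1$, and let $\Sigma\subset\mathbf R^l$ be a Euclidean sphere of positive radius, with any center. Then there are antipodal points $y^\pm\in\Sigma$, points $x^\pm\in K$, and a convex polynomial $g$ of degree at most two, such that*

$$g\le0\text{ on }K,\qquad g(x^\pm)=0,\qquad\nabla g(x^\pm)=y^\pm.$$

**Proof:** Take an $\epsilon$-model in the form of Lemma 2.1, with $m\le l-1$ constraints. For $y\in\Sigma$ let $z(y)$ maximize

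$$y^T\pi(z)+\epsilon\sum_i\ln(-f_i(z)).$$

The set $S$ is compact and has a Slater point, so this function is strictly concave and $z(y)$ is unique and continuous in $y$. Put $\lambda_i(y):=-\epsilon/f_i(z(y))$. By the Borsuk–Ulam theorem, the map $\lambda:\Sigma\to\mathbf R^m$ takes the same value $\lambda$ at two antipodal points $y^\pm$.

Let $L:=\sum_i\lambda_if_i$ and $x^\pm:=\pi(z(y^\pm))$. The optimality conditions give

$$L(z)\ge-m\epsilon+(y^\pm)^T(\pi(z)-x^\pm)\quad\text{for all }z,$$

with equality at $z(y^\pm)$. The map $\pi$ is onto because $K$ has interior points. Hence $g(x):=\min\{L(z):\pi(z)=x\}$ is a convex polynomial of degree at most two. It satisfies $g\le0$ on $K$, $g(x^\pm)=-m\epsilon$ and $\nabla g(x^\pm)=y^\pm$.

Write

$$g(x)=-m\epsilon+(y^+)^T(x-x^+)+(x-x^+)^TG(x-x^+),\qquad G\succeq0.$$

Since $g\le0$ on a fixed ball inside $K$, the matrix $G$ stays bounded as $\epsilon\to0$. Passing to a convergent subsequence proves the lemma. □

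The support function of $B_p$ is $h(y)=\|y\|_q$, where $1/p+1/q=1$.

**Lemma 2.4** *Let $1<q<2$. There is an open ball $U$ in the open positive orthant such that $D^4h(y)[v,v,v,v]>0$ whenever $y\in U$ and $v$ is not a multiple of $y$.*

**Proof:** By homogeneity it suffices to treat $y=(\tau\eta,1)$ with $\eta\in[1,2]^{l-1}$, for one small $\tau>0$. Write $v=ay+(\tau d,0)$ with $d\ne0$. Then

$$h(y+tv)=(1+at)\,H\Big(\eta+\frac{t}{1+at}\,d\Big),\qquad H(\eta):=\Big(1+\tau^q\sum_i\eta_i^q\Big)^{1/q}.$$

The coefficient of $t^4$ is $a^2H_2-2aH_3+H_4$, where $H_k:=D^kH(\eta)[d,\dots,d]/k!$. With $c_k:=\binom qk$ we have, uniformly in $\eta$,

$$H_k=\frac{\tau^q}q\,c_k\sum_i\eta_i^{q-k}d_i^k+O(\tau^{2q}\|d\|^k),\qquad k=2,3,4.$$

The main part of the coefficient is therefore

$$\frac{\tau^q}q\sum_i\eta_i^{q-2}d_i^2\Big(c_2a^2-2c_3a\frac{d_i}{\eta_i}+c_4\frac{d_i^2}{\eta_i^2}\Big).$$

The quadratic form in parentheses is positive definite, because $c_2>0$ and

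$$c_2c_4-c_3^2=c_2^2\,\frac{(2-q)(1+q)}{36}>0.$$

So the coefficient is at least $(c\tau^q-C\tau^{2q})\|d\|^2(a^2+\|d\|^2)$, where $c,C>0$ depend only on $l$ and $q$. This is positive for small $\tau$. □

**Proposition 2.2** *If $2<p\le\infty$, then $m(B_p)\ge l$.*

**Proof:** Suppose not, and apply Lemma 2.3 to a sphere in the open positive orthant. If $p<\infty$, choose the sphere inside $U$.

For $x\in B_p$, convexity gives $(y^\pm)^T(x-x^\pm)\le g(x)\le0$. Thus $x^\pm$ maximizes $(y^\pm)^Tx$ over $B_p$. Moreover $x^+\ne x^-$, since the gradients of $g$ at these points differ. For $p=\infty$ this is already a contradiction, as both points equal $(1,\dots,1)$.

For $p<\infty$ we have $x^\pm=\nabla h(y^\pm)$, so $y^+$ and $y^-$ are not proportional. Put

$$y(t):=(1-t)y^-+ty^+,\qquad x(t):=(1-t)x^-+tx^+,\qquad\phi(t):=h(y(t)).$$

Lemma 2.4 gives $\phi''''>0$ on $[0,1]$. Since $\nabla g$ is affine, $\nabla g(x(t))=y(t)$. Hence

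$$\phi(t)\le\sup_x\{y(t)^Tx-g(x)\}=y(t)^Tx(t)-g(x(t))=:\Psi(t).$$

The polynomial $\Psi$ has degree at most two, and $\Psi'(t)=(y^+-y^-)^Tx(t)$. It agrees with $\phi$ in value and derivative at $t=0$ and $t=1$. The error formula for cubic Hermite interpolation now gives, for $0<t<1$ and some $\xi\in(0,1)$,

$$\phi(t)-\Psi(t)=\frac{\phi''''(\xi)}{24}\,t^2(1-t)^2>0.$$

This is a contradiction. □

Propositions 2.1 and 2.2 prove part 1 of Theorem 2.1.

### 2.4 No bound when $p<2$

The tangent cone of $K$ at $x_0$ is the closure of the cone generated by $K-x_0$.

**Proposition 2.3** *Let $K$ be a convex body with $m(K)<\infty$, and let $x_0\in K$. Then the tangent cone $T$ at $x_0$ is polyhedral, and for every $d\in T$,*

$$\operatorname{dist}(x_0+td,K)=O(t^2)\quad\text{as }t\downarrow0.$$

**Proof:** Take $(1/k)$-models in the form of Lemma 2.1. After passing to a subsequence they all have the same number $m$ of constraints. We suppress the index $k$ on their data.

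Choose $z^0\in S$ with $\pi(z^0)=x_0$, and define the affine functions

$$\beta_i(z):=-f_i(z)+\|Q_i(z-z^0)\|^2.$$

By (1), $0\le\beta_i\le5$ on $S$. The compact convex sets $W_k:=\{(\pi(z),\beta(z)):z\in S\}$ are thus uniformly bounded in a space of fixed dimension. A subsequence converges in the Hausdorff metric to a set $W$ that projects onto $K$. Let $R$ be the projection onto the $x$-space of

$$\{(x,\beta)\in\operatorname{aff}W:\ \beta\ge0\}.$$

Then $R$ is a polyhedron containing $K$.

Fix $x\in R$. Write a corresponding point as $(x,\beta)=\sum_j\kappa_j\omega_j$, with $\omega_j\in W$ and $\sum_j\kappa_j=1$. In the $k$th model choose $z_j\in S$ whose images in $W_k$ converge to $\omega_j$, and put $z:=\sum_j\kappa_jz_j$. As $k\to\infty$, we have $\pi(z)\to x$ and $\beta(z)\to\beta\ge0$. Also, by (1),

$$\|Q_i(z-z^0)\|^2\le C:=4\Big(\sum_j|\kappa_j|\Big)^2.$$

For $0<t\le1$ the point $z_t:=z^0+t(z-z^0)$ satisfies

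$$f_i(z_t)=-(1-t)\beta_i(z^0)-t\beta_i(z)+t^2\|Q_i(z-z^0)\|^2\le Ct^2+o(1).$$

Hence $(z_t+\gamma z^c)/(1+\gamma)\in S$ for some $\gamma=mCt^2+o(1)$. Apply $\pi$ and let $k\to\infty$. Since $\pi(z^c)$ is bounded, this gives

$$\operatorname{dist}(x_0+t(x-x_0),K)=O(t^2).$$

Consequently every direction in the cone generated by $R-x_0$ satisfies the estimate and lies in $T$. That cone is polyhedral, hence closed, and it contains $K-x_0$. So it equals $T$. □

For $B_p$ with $1<p<2$, take $x_0=(0,\dots,0,1)$ and $d=(1,0,\dots,0)$. Then $d\in T$, but the distance from $x_0+td$ to $B_p$ has order $t^p$. This proves part 2 of Theorem 2.1.

The proposition also explains why the theorem concerns balls. For $l\ge2$ and $1<p<\infty$, the truncated cone $K_p\cap\{r\le1\}$ has a nonpolyhedral tangent cone at its apex. It therefore needs an unbounded number of convex quadratic constraints, even when $p=2$.

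Second order cone constraints behave differently. Write $E_i(u)=\|M_iu\|^2$. Then

$$\|x\|_\psi\le r\iff\text{there is a }u\text{ with }\pi(u)=x\text{ and }\|M_iu\|\le r,\ i=1,\dots,l.$$

The dual norm at $y$ is $\min\{\sum_i\|v_i\|:\sum_iM_i^Tv_i=\pi^Ty\}$. By (4), $l$ second order cones thus model $K_p$ to any relative accuracy for every $1<p<\infty$, on both sides of $p=2$.

### 2.5 Exact models

The balls $B_1$ and $B_\infty$ are polytopes, and $B_2$ is given by one quadratic constraint. For $p=2^k$ with $k\ge2$, an exact model is

$$x_i^2\le u_{i1},\quad u_{i1}^2\le u_{i2},\quad\dots,\quad u_{i,k-2}^2\le u_{i,k-1},\quad\sum_iu_{i,k-1}^2\le1.$$

Powers of two are familiar from the error bounds of Wang and Pang [14] for convex quadratic systems. Those results bound a growth exponent from one side. Here all intermediate values have to be excluded.

**Proposition 2.4** *If $l\ge2$, $1<p<\infty$ and $B_p$ is a model, then $p$ is a power of two.*

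**Proof:** Take the model as in Lemma 2.1. It is semialgebraic, and so is the boundary arc

$$x(t)=(t,0,\dots,0,(1-t^p)^{1/p}).$$

By semialgebraic choice [4], there is a semialgebraic curve $z(t)\in S$ with $\pi(z(t))=x(t)$. Since $S$ is compact, this curve has a limit at $0$ and a convergent Puiseux expansion. Translating the limit to the origin, we get

$$z(t)=\sum_{\gamma>0}t^\gamma v_\gamma .$$

Let $\Gamma$ be the finite set of exponents $\gamma$ for which $v_\gamma$ is not in the span of the earlier coefficients. Define

$$\chi(\gamma):=2^j\big(1+\sqrt{2^{-j}\gamma-1}\,\big)\qquad\text{for }2^j\le\gamma\le2^{j+1},\ j\in\mathbf Z.$$

The function $\chi$ is strictly increasing, with $\chi(1)=1$ and $\chi(2\gamma)=2\chi(\gamma)$. It satisfies $\chi(\gamma)>\gamma$ unless $\gamma$ is an integer power of two. Put

$$\tilde z(t):=\frac12\sum_{\gamma\in\Gamma}t^{\chi(\gamma)}v_\gamma .$$

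For any linear map $A$, the first $\gamma$ with $Av_\gamma\ne0$ belongs to $\Gamma$. So if $Az(t)$ has leading term $t^\gamma v$, then $A\tilde z(t)$ has leading term $\frac12t^{\chi(\gamma)}v$. If $Az(t)$ vanishes identically, so does $A\tilde z(t)$.

We claim that $\tilde z(t)\in S$ for small $t>0$. Constraints with $f_i(0)<0$ hold by continuity. The others read $\|Q_iz\|^2\le a_i^Tz$, and there are two cases.

- If $Q_iz(t)\equiv0$, then $a_i^Tz(t)$ vanishes identically or has a positive leading coefficient. The same is true along $\tilde z$, so the constraint holds.
- Otherwise let $t^\gamma v$ and $\alpha t^\sigma$ be the leading terms of $Q_iz(t)$ and $a_i^Tz(t)$. Then $\alpha>0$, and either $\sigma<2\gamma$, or $\sigma=2\gamma$ and $\alpha\ge\|v\|^2$. Along $\tilde z$, the two sides have leading terms $\frac14\|v\|^2t^{\chi(2\gamma)}$ and $\frac12\alpha t^{\chi(\sigma)}$. The constraint again holds.

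Thus $\tilde x(t):=\pi(\tilde z(t))$ lies in $B_p$, and

$$\tilde x_1(t)\sim\frac t2,\qquad1-\tilde x_l(t)\sim\frac{t^{\chi(p)}}{2p}.$$

Every point of $B_p$ satisfies $1-x_l\ge|x_1|^p/p$. Hence $\chi(p)\le p$, and $p$ is a power of two. □

This completes the proof of Theorem 2.1.

## 3 A barrier for the $p$-order cone

The number of constraints in Section 2.2 does not depend on the accuracy. We can therefore pass to the limit in their barrier and obtain a barrier for $K_p$ itself.

Call $F$ a *$\nu$-barrier* for a cone if it is convex and $C^3$ on the interior, tends to infinity at the boundary, and satisfies

$$|D^3F[v,v,v]|\le2\,(D^2F[v,v])^{3/2},\qquad F(\tau\omega)=F(\omega)-\nu\ln\tau\quad(\tau>0).$$

Such a function is a $\nu$-self-concordant barrier. We use two known facts.

- On matrices $W$ with $l$ rows, $(l-1)\ln r-\ln\det(r^2I-WW^T)$ is an $(l+1)$-barrier for the epigraph of the spectral norm [12, Section 5.4.6].
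- A $\nu$-barrier remains one under restriction to a subspace that meets the interior of the cone. It also remains one under minimization over the fibres of a surjective linear map whose kernel meets the cone only at zero [12, Chapters 2 and 5], [7].

For $\lambda>0$ and $\Lambda=\sum_i\lambda_i$, put

$$G_\psi(\lambda;r,x):=l+\sum_i\ln\lambda_i-\Lambda r^2+\Lambda\sum_i\frac{x_i^2}{\psi(\lambda_i/\Lambda)}.$$

By (3), the last term is a minimum of linear functions of $\lambda$. Hence $G_\psi$ has a negative definite Hessian in $\lambda$.

**Proposition 3.1** *The function*

$$F_\psi(r,x):=(l-1)\ln r+\max_{\lambda>0}G_\psi(\lambda;r,x)$$

*is an $(l+1)$-barrier for the cone $\{(r,x):\|x\|_\psi\le r\}$.*

**Proof:** Let row $i$ of $W(u)$ contain $(M_iu)^T$ in a block of columns of its own, and zeros elsewhere. Then $WW^T=\operatorname{diag}(E_i(u))$. The two facts above show that

$$\min_{\pi(u)=x}\Big\{(l-1)\ln r-\sum_i\ln(r^2-E_i(u))\Big\}\tag{5}$$

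is an $(l+1)$-barrier for the cone.

For $a,\lambda_i>0$ we have $-\ln a\ge1+\ln\lambda_i-\lambda_ia$, with equality at $\lambda_i=1/a$. Together with (3), this shows that (5) is at least $F_\psi$.

Let $u^*$ attain (5), and put $\lambda_i=1/(r^2-E_i(u^*))$. The optimality condition for (5) says that $u^*$ also attains the minimum in (3). So equality holds. □

**Theorem 3.1** *Let $l\ge2$ and $2<p<\infty$. The function*

$$F(r,x):=(l-1)\ln r+\max_{\mu\in\Delta,\ \mu>0}\Big\{\sum_{i=1}^l\ln\mu_i-l\,\ln\Big(r^2-\sum_{i=1}^l\mu_i^{1-2/p}x_i^2\Big)\Big\}$$

*is an $(l+1)$-barrier for $K_p$.*

**Proof:** Replacing $\psi(\lambda)$ by $\lambda^{-\theta}$ in $G_\psi$ gives

$$G(\lambda;r,x):=l+\sum_i\ln\lambda_i-\Lambda r^2+\Lambda^{1-\theta}\sum_i\lambda_i^\theta x_i^2 .$$

This function has a negative definite Hessian in $\lambda$. By (2), it is at most $l+\sum_i\ln\lambda_i-\Lambda(r^2-\|x\|_p^2)$. For $\|x\|_p<r$ it therefore has a unique nondegenerate maximizer, which depends smoothly on $(r,x)$. Writing $\lambda=\Lambda\mu$ and maximizing over $\Lambda$ first, we find

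$$(l-1)\ln r+\max_{\lambda>0}G=F+l\ln l .$$

Now let $\delta\to0$ and $n\to\infty$ in Lemma 2.2. The functions $\psi$ converge to $\lambda^{-\theta}$ on $(0,1]$. They are locally uniformly bounded in the right half-plane, because $|\psi(\lambda)|\le\psi(\min\{\operatorname{Re}\lambda,1\})$. By Vitali's theorem they converge there locally uniformly, with all derivatives. Hence $G_\psi\to G$ locally uniformly with all derivatives.

By (4), each interior point of $K_p$ has a neighbourhood that eventually lies in the domain of $F_\psi$. The implicit function theorem and concavity in $\lambda$ show that $F_\psi\to F+l\ln l$ in $C^3$ near that point. So $F$ is convex and satisfies the third derivative inequality. The homogeneity relation is visible in the formula.

It remains to check the boundary behaviour. Put $\eta:=1-\|x\|_p^2/r^2\in(0,1]$ and take $\mu_i=(1-\eta)\mu_i^*+\eta/l$, where $\mu^*$ attains (2). Then

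$$r^2-\sum_i\mu_i^\theta x_i^2\le r^2-(1-\eta)\|x\|_p^2\le2\eta r^2.$$

All $\mu_i$ are at least $\eta/l$, and one of them is at least $1/l$. Therefore

$$F(r,x)\ge-\ln\eta-(l+1)\ln r-l\ln(2l),$$

which tends to infinity at every boundary point of $K_p$. □

To evaluate $F$ one maximizes the concave function $G$. Its Hessian in $\lambda$ is a diagonal matrix plus a matrix of rank at most two, so each Newton step for this inner problem costs $O(l)$ operations. For $1<p<2$, the Legendre transform of the barrier for $K_q$ is an $(l+1)$-barrier for $K_p$ [12, Section 2.4].

The parameter $l+1$ should be compared with $4l+1$ in [1], and with $3l$ from the power cone barrier of Chares [7]. The optimal barrier for the three-dimensional power cone has recently been found [15]. However, a sum of $l$ barriers for three-dimensional proper cones always has parameter at least $2l$.

The universal barrier also attains $l+1$ [6], but it is defined by a multidimensional integral. We know of no earlier barrier for general $p$ that attains this value without such an integral or a partial differential equation. For fixed $p>2$, the result of Bubeck, Cohen, Lee and Li [5] shows that the order $l$ cannot be improved by more than logarithmic factors among barriers that are, like $F$, invariant under sign changes of the $x_i$.

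## 4 Conclusion

For $l\ge2$, the number of convex quadratic constraints needed to model the unit $p$-norm ball to arbitrary accuracy is one for $p=2$, exactly $l$ for $2<p\le\infty$, and unbounded for $1<p<2$. Exact models exist only when $p$ is a power of two or infinite. In contrast, $l$ second order cones give arbitrary accuracy for every $1<p<\infty$. The same construction yields a barrier with parameter $l+1$ for the $p$-order cone when $2<p<\infty$, and by duality when $1<p<2$.

We have not determined how fast the number of constraints must grow with the accuracy when $1<p<2$, and we have not tested the barrier numerically.
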